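\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\FG}{FG}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Regret}{Regret}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\dc}{\mathrm{dc}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\FGTSVA}{\texttt{FGTS-VA}}

\title{An Entropy Proof of the Regret Bound for\\ Variance-Aware Feel-Good Thompson Sampling}
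\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Feel-Good Thompson sampling can adapt to the noise level of a contextual bandit. \citet{li2025variance} proved that their algorithm \FGTSVA{} has expected regret $\cO\big(\sqrt{(1+\Lambda)\,\dc\log|\cF|}+\dc\big)$, where $\cF$ is the function class, $\dc$ is its generalized decoupling coefficient, and $\Lambda$ is the total variance. Existing analyses of this type of algorithm handle the dependence between the sampled function and the past noise by a change of measure between the posterior and the prior. In this paper, we prove the theorem without that step. Taking the logarithm of the posterior odds splits the relevant loss, on every sample path, into a noise term and a sampling term. The first is controlled by a union bound. The mean of the second is the entropy of the posterior, which is at most $\log|\cF|$. The algorithm and its parameters are unchanged. The same proof covers adaptively chosen variances and gives a high-probability bound.
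\end{abstract}

\section{Introduction}

In a contextual bandit, the regret should be small when the rewards are observed with little noise. For $d$-dimensional linear rewards, algorithms based on upper confidence bounds (UCB) achieve regret $\tilde\cO(d\sqrt\Lambda+d)$, where $\Lambda$ is the sum of the noise variances \citep{zhou2022computationally,zhao2023variance}.

\citet{li2025variance} obtained such a guarantee by posterior sampling, for general reward functions. Their algorithm \FGTSVA{} is a weighted form of Feel-Good Thompson sampling (FGTS) \citep{zhang2022feel,dann2021provably}. The main difficulty in its analysis is that the sampled function depends on the past noise, so a concentration bound for a fixed function does not apply to it. They resolve this with two applications of Donsker--Varadhan duality. For a constant noise level, \citet{li2026high} later replaced duality by an exponential moment at the sampled function, which they bound by estimating the numerator and the normalizer of the posterior jointly. Both arguments rest on a change of measure from the posterior to the prior. This leads us to ask:
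\begin{quote}
\it Can the regret bound of \FGTSVA{} be proved by treating the noise and the sampling separately?
\end{quote}

We show that it can. Our contributions are listed below, and Table~\ref{tab:comparison} compares the three arguments.
\begin{enumerate}
\item We give a short proof of the main theorem of \citet{li2025variance}, with the same assumptions and parameters (Theorem~\ref{thm:main}). It uses one fact about sampling: \textbf{a distribution on $\cF$ has entropy at most $\log|\cF|$}. The noise is handled by the usual union bound for least squares, in which the posterior plays no part.
\item Since the two terms are separated on every sample path, the proof allows the variances to \textbf{depend on the history}. It also gives a \textbf{high-probability variance-dependent bound} for finite classes (Corollary~\ref{cor:hp}).
\end{enumerate}
The complete proof of the main theorem is in Appendices~\ref{app:main} and~\ref{app:lemmas}. For completeness, Appendix~\ref{app:ext} also recovers the extension of that theorem to arbitrary priors, with its original constant.

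\medskip\noindent\textbf{Notation.}
We write $[T]=\{1,\dots,T\}$ and $u_+=\max\{u,0\}$. Logarithms are natural and empty sums are zero. The symbol $\cO(\cdot)$ hides absolute constants, and $\tilde\cO(\cdot)$ also hides logarithmic factors.

\begin{table}[ht]
\centering\small
\caption{Analyses of FGTS with a current-step exploration term. The last column gives the noise levels treated by each proof as written.}
\label{tab:comparison}
\begin{tabular}{lp{4.1cm}p{4.1cm}l}
\toprule
Analysis & From fixed $f$ to the sample & Normalizer & Noise levels\\
\midrule
\citet{li2025variance} & Donsker--Varadhan inequality & Second use of duality & Fixed sequence\\
\citet{li2026high} & Exponential moment, rewritten as an integral over the prior & Bounded near $f_*$, then merged with the numerator & Constant\\
This work & Maximum over $\cF$ & Only $p_t(f_*)\le1$ & Adaptive\\
\bottomrule
\end{tabular}
\end{table}

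\section{Related Work}

\noindent\textbf{Variance-aware algorithms.}
\citet{zhou2022computationally} and \citet{zhao2023variance} analyzed UCB-based algorithms for linear bandits with known and unknown variances, respectively. \citet{xu2023noise} gave a Thompson sampling algorithm whose bound is larger by a factor of $\sqrt d$. \citet{jia2024does} studied general function classes and distinguished adversaries that set the variance before the action from those that set it afterwards.

\medskip\noindent\textbf{Feel-Good Thompson sampling.}
\citet{zhang2022feel} introduced FGTS and the decoupling method. \citet{dann2021provably} developed the version with a single exploration term, which \citet{zhong2022gec} extended to a wide range of decision problems. The algorithm, the complexity measure and the theorem studied here are due to \citet{li2025variance}. We also keep their deterministic reduction of the regret, which we prove again as Lemma~\ref{lem:reduction}. What we replace is the probabilistic part of their proof. The closest later work is \citet{li2026high}, which proves high-probability bounds for a constant noise level and lists the variance-dependent case as future work. Section~\ref{sec:obstacle} describes both arguments.

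\medskip\noindent\textbf{Optimistic estimation without sampling.}
Maximizing the sum of a log-likelihood and an optimal value goes back to \citet{kumar1982new}. \citet{liu2023maximize} analyzed this rule with general function approximation by comparing the score of the maximizer with that of the truth, and we borrow this comparison. Our noise bound is a weighted version of the one behind the confidence sets of \citet{russo2013eluder}. It is also standard that a softmax draw loses at most the logarithm of the number of alternatives in expected score. None of these tools is new. Our contribution is to observe that together they suffice for \FGTSVA.

\section{Preliminaries}

\noindent\textbf{Contextual bandits.}
At step $t\in[T]$, the environment reveals a context $x_t$, an action set $\cA_t$ and a noise level $\sigma_t\ge0$, all of which may depend on earlier steps. The agent draws a function $f_t$ from a class $\cF$, plays $a_t\in\cA_t$, and observes $r_t=f_*(z_t)+\epsilon_t$, where $z_t=(x_t,a_t)$. The unknown function $f_*$ belongs to $\cF$ and takes values in $[0,1]$. The regret is
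\[
\Regret(T)=\sum_{t=1}^T\Big[\max_{a\in\cA_t}f_*(x_t,a)-f_*(z_t)\Big].
\]
As usual, maxima over actions are assumed to be attained and all selections are measurable.

\medskip\noindent\textbf{Subgaussian noise.}
Let $\cH_t$ be the $\sigma$-field generated by the first $t-1$ steps and $(x_t,\cA_t,\sigma_t)$. Let $\cG_t$ be generated by $\cH_t$ and $(f_t,a_t)$. The total variance is $\Lambda=\sum_{t=1}^T\sigma_t^2$.

\begin{assumption}\label{ass:noise}
For all $t\in[T]$ and $u\in\mathbb R$, we have $\EE[e^{u\epsilon_t}\mid\cG_t]\le e^{u^2\sigma_t^2/8}$.
\end{assumption}
This is a property of the conditional law of $\epsilon_t$, so it also holds for $\cG_t$-measurable $u$.

\section{Variance-Aware Feel-Good Thompson Sampling}

We recall the algorithm of \citet{li2025variance}. Its inputs are a prior $p_0$ on $\cF$ and hyperparameters $\alpha$ and $c$, which determine
\[
\bar\sigma_t=\max\{\sigma_t,\alpha\},\qquad
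\Lambda_t=\sum_{s=1}^t\bar\sigma_s^2,\qquad
\eta_t=\bar\sigma_t^{-2},\qquad
\lambda_t=c\sqrt{\Lambda_t}/\bar\sigma_t^2.
\]
Note that $\Lambda_T\le\alpha^2T+\Lambda$.

\medskip\noindent\textbf{Posterior distribution.}
At step $t$, each function receives the score
\[
V_t(f)=-\sum_{s<t}\eta_s\big(r_s-f(z_s)\big)^2+\lambda_t\max_{a\in\cA_t}f(x_t,a).
\]
Given $\cH_t$, \FGTSVA{} draws $f_t$ from $p_t(f)\propto p_0(f)e^{V_t(f)}$ and plays $a_t\in\argmax_{a\in\cA_t}f_t(x_t,a)$.

\section{Main Results}

The regret bound is stated in terms of the following complexity measure.

\begin{definition}[Generalized decoupling coefficient, \citealp{li2025variance}]\label{def:dc}
Let $\dc$ be the smallest number such that
\begin{equation}\label{eq:dc}
\sum_{t=1}^T\big(f_t(z_t)-f_*(z_t)\big)\le
\sum_{t=1}^T\frac{\gamma}{\beta_t}\bigg[1+\sum_{s<t}\beta_s\big(f_t(z_s)-f_*(z_s)\big)^2\bigg]
+\Big(1+\frac1{4\gamma}\Big)\dc
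\end{equation}
for every $\gamma>0$ and all sequences of context-action pairs $z_t$, functions $f_t\in\cF$ and weights $\beta_t\in(0,\alpha^{-2}]$.
\end{definition}

In their notation this is $\dc_{\lambda,\epsilon,T}(\cF)$ with $\lambda=1$ and $\epsilon=\alpha^{-2}$, the values used in their theorem. We take $0<\dc<\infty$, as their choice of $c$ requires.

\begin{theorem}\label{thm:main}
Let $\cF$ be finite, let $p_0$ be uniform, and let Assumption~\ref{ass:noise} hold. For any $\alpha>0$, \FGTSVA{} with $c=2\sqrt{\log|\cF|/\dc}$ satisfies
\[
\EE[\Regret(T)]\le6\sqrt{(\alpha^2T+\EE\Lambda)\,\dc\log|\cF|}+\dc.
\]
\end{theorem}

The proof is given in Appendix~\ref{app:main}.

\begin{remark}
For $\alpha=1/\sqrt T$ and deterministic $\Lambda$, the bound is $6\sqrt{(1+\Lambda)\,\dc\log|\cF|}+\dc$. This is the main theorem of \citet[Section~5]{li2025variance}, with an explicit constant. We use only inequality \eqref{eq:dc}, so any upper bound on $\dc$ may replace it in both $c$ and the conclusion.
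\end{remark}

The same proof bounds the realized regret in terms of the realized total variance.

\begin{corollary}\label{cor:hp}
In the setting of Theorem~\ref{thm:main}, let $|\cF|\ge2$ and $\delta\in(0,1)$. With probability at least $1-\delta$,
\[
\Regret(T)\le3\sqrt{\frac{(\alpha^2T+\Lambda)\,\dc}{\log|\cF|}}\;\log\frac{(T+1)|\cF|}{\delta}+\dc.
\]
\end{corollary}

Appendix~\ref{app:ext} contains the proof of Corollary~\ref{cor:hp} and the extension to arbitrary priors.

\section{Overview of Proof}

We use the following shorthand:
\begin{align*}
\Delta_s(f)&=f(z_s)-f_*(z_s),&
\FG_t(f)&=\max_{a\in\cA_t}f(x_t,a)-\max_{a\in\cA_t}f_*(x_t,a),\\
Y_t(f)&=\frac12\sum_{s<t}\eta_s\Delta_s(f)^2-\lambda_t\FG_t(f),&
N_t(f)&=\sum_{s<t}\eta_s\Big(2\epsilon_s\Delta_s(f)-\frac12\Delta_s(f)^2\Big).
\end{align*}
Since $r_s-f(z_s)=\epsilon_s-\Delta_s(f)$, expanding the squares in the score gives
\begin{equation}\label{eq:identity}
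Y_t(f)=N_t(f)+V_t(f_*)-V_t(f).
\end{equation}
Definition~\ref{def:dc} reduces the regret to $\sum_tY_t(f_t)/\lambda_t$. The task is to show that the loss $Y_t(f_t)$ is at most of order $\log|\cF|$ on average.

\subsection{Technical Obstacle in Existing Analyses}\label{sec:obstacle}

Assumption~\ref{ass:noise} gives $\EE e^{N_t(f)}\le1$ for a fixed $f$, but not for $f=f_t$.

\citet[Section~6.2]{li2025variance} average a normalized exponential martingale over the prior. They pass to the posterior by Donsker--Varadhan duality, at the cost of a term $\KL(p_t\|p_0)$, and cancel that term using the equality case of the same duality. The result is a bound on $\EE Y_t(f_t)$, which they divide by $\lambda_t$. This last step treats the variances as a fixed sequence.

\citet[Section~5.2]{li2026high} substitute the posterior density into an exponential moment of the loss. The exploration term cancels, and a ratio of two noisy integrals remains. They restrict the denominator to a neighborhood of $f_*$, apply Jensen's inequality there, and recenter the noise at the mean function of the neighborhood. At unit noise level and weight $\eta$, this leaves a coefficient $\eta-\eta^2$ on the squared error, which vanishes at the weight $\eta=1$ used by \FGTSVA. Their estimate therefore does not give Theorem~\ref{thm:main} as it stands. For fixed variances, their cancellation can be reworked into another short argument, which we use for general priors in Appendix~\ref{app:ext}.

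\subsection{Highlight of Proof Techniques}

Let $N=\max_{t\in[T]}\max_{f\in\cF}N_t(f)$, which is nonnegative because $N_1=0$. Under a uniform prior, the score difference in \eqref{eq:identity} is the logarithm of the posterior odds. Since $p_t(f_*)\le1$, on every sample path we have
\begin{equation}\label{eq:split}
Y_t(f_t)=N_t(f_t)+\log\frac{p_t(f_*)}{p_t(f_t)}\le N+\log\frac1{p_t(f_t)}.
\end{equation}
The two terms on the right are bounded one at a time, so their dependence does not matter.

\medskip\noindent\textbf{Technique 1: A union bound for the noise.}
The single variable $N$ serves all functions and all steps, and it exceeds $\log|\cF|+u$ with probability at most $e^{-u}$. This holds however the actions are chosen.

\medskip\noindent\textbf{Technique 2: Entropy for the sampling.}
Whatever the past rewards were,
\begin{equation}\label{eq:entropy}
\EE\bigg[\log\frac1{p_t(f_t)}\,\bigg|\,\cH_t\bigg]=\sum_{f\in\cF}p_t(f)\log\frac1{p_t(f)}\le\log|\cF|,
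\end{equation}
where the inequality follows from the concavity of the logarithm. The bound is conditional on $\cH_t$, so it can be divided by $\lambda_t$ even when the variances are adaptive.

\section{Conclusion}

We proved the regret bound of \FGTSVA{} from a union bound and the entropy bound \eqref{eq:entropy}. The proof also shows what is required of the sample: the mean of $\log(1/p_t(f_t))$ should be of order $\log|\cF|$. For example, the mode of $p_t$ has probability at least $1/|\cF|$, so it enjoys the same guarantee. Like the original theorem, our result needs $\sigma_t$ to be revealed before the action. It would be interesting to see whether separating the noise from the sampling helps to remove this requirement.

\appendix

\section{Proof of Main Theorem}\label{app:main}

We need two lemmas, both proved in Appendix~\ref{app:lemmas}. The first substitutes the parameters of the algorithm into Definition~\ref{def:dc}, and the second is the union bound.

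\begin{lemma}\label{lem:reduction}
Let $L>0$, $c=2\sqrt{L/\dc}$ and $B=\sqrt{\dc\,\Lambda_T/L}$. On every sample path,
\[
\sum_{t=1}^T\frac1{\lambda_t}\le B
\qquad\text{and}\qquad
\Regret(T)\le\dc+\Big(L+\frac14\Big)B+\sum_{t=1}^T\frac{Y_t(f_t)}{\lambda_t}.
\]
\end{lemma}

\begin{lemma}\label{lem:noise}
Under Assumption~\ref{ass:noise}, for each $f\in\cF$ the process $(e^{N_t(f)})_{t\in[T]}$ is a $(\cG_t)$-supermartingale starting at $1$. If $\cF$ is finite, then $\PP(N\ge\log|\cF|+u)\le e^{-u}$ for all $u\ge0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $|\cF|=1$, then $f_t=f_*$ and the regret is zero. Otherwise let $L=\log|\cF|\ge\log2$. Inserting \eqref{eq:split} into Lemma~\ref{lem:reduction} gives
\begin{equation}\label{eq:pathwise}
\Regret(T)\le\dc+\Big(L+\frac14+N\Big)B+\sum_{t=1}^T\frac1{\lambda_t}\log\frac1{p_t(f_t)}.
\end{equation}
Since $\lambda_t$ is $\cH_t$-measurable, \eqref{eq:entropy} bounds the mean of the last sum by $L\,\EE\sum_t\lambda_t^{-1}\le L\,\EE B$. Lemma~\ref{lem:noise} gives $\EE(N-L)_+^2\le\int_0^\infty2ue^{-u}\,du=2$. Therefore
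\[
\EE[\Regret(T)]-\dc
\le\EE\Big[\Big(3L+\frac14+(N-L)_+\Big)B\Big]
\le\Big(3L+\frac14+\sqrt2\Big)\sqrt{\EE B^2}
\le6\sqrt{L\,\dc\,\EE\Lambda_T},
\]
where the second inequality is Cauchy--Schwarz, and the third uses $\frac14+\sqrt2<3\log2\le3L$ and the definition of $B$. The theorem follows from $\Lambda_T\le\alpha^2T+\Lambda$.
\end{proof}

\section{Proof of Lemmas in Appendix~\ref{app:main}}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:reduction}}

\begin{proof}
Note that $B=2\sqrt{\Lambda_T}/c$. The first claim follows by summing
\[
\frac1{\lambda_t}=\frac{\Lambda_t-\Lambda_{t-1}}{c\sqrt{\Lambda_t}}\le\frac2c\Big(\sqrt{\Lambda_t}-\sqrt{\Lambda_{t-1}}\Big).
\]
Inequality \eqref{eq:dc} holds for all sequences and all $\gamma$, so we may apply it to the realized path with $\beta_t=\eta_t\le\alpha^{-2}$ and $\gamma=1/(2c\sqrt{\Lambda_T})$. These choices satisfy
\[
\frac\gamma{\beta_t}\le\frac1{2\lambda_t},\qquad
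\sum_{t=1}^T\frac\gamma{\beta_t}=\frac B4,\qquad
\frac{\dc}{4\gamma}=LB.
\]
Hence
\[
\Regret(T)=\sum_{t=1}^T\big[\Delta_t(f_t)-\FG_t(f_t)\big]
\le\dc+LB+\frac B4+\sum_{t=1}^T\bigg[\frac1{2\lambda_t}\sum_{s<t}\eta_s\Delta_s(f_t)^2-\FG_t(f_t)\bigg],
\]
where the equality uses $f_t(z_t)=\max_{a\in\cA_t}f_t(x_t,a)$. The last bracket equals $Y_t(f_t)/\lambda_t$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:noise}}

\begin{proof}
We have $N_1(f)=0$, and $N_t(f)$, $\eta_t$ and $\Delta_t(f)$ are $\cG_t$-measurable. Assumption~\ref{ass:noise} with $u=2\eta_t\Delta_t(f)$ gives
\[
\EE\big[e^{N_{t+1}(f)-N_t(f)}\mid\cG_t\big]\le\exp\Big(\frac12\eta_t\Delta_t(f)^2(\eta_t\sigma_t^2-1)\Big)\le1,
\]
where the last inequality uses $\sigma_t\le\bar\sigma_t$. This proves the first claim.

The maximal inequality of \citet{ville1939} states that a nonnegative supermartingale $(M_t)$ starting at $1$ satisfies $\PP(\max_tM_t\ge v)\le1/v$ for every $v>0$. Apply it to $e^{N_t(f)}$ with $v=|\cF|e^u$, and sum over $f\in\cF$.
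\end{proof}

\section{Extensions}\label{app:ext}

Nothing in this appendix is needed for Theorem~\ref{thm:main}.

\subsection{Proof of Corollary~\ref{cor:hp}}

\begin{proof}
Let $L=\log|\cF|$ and $u=\log((T+1)/\delta)\ge\log2$. The functions with $p_t(f)\le e^{-L-u}$ have total posterior mass at most $e^{-u}$, so $\PP(\log(1/p_t(f_t))\ge L+u)\le e^{-u}$. Lemma~\ref{lem:noise} gives the same tail bound for $N$. With probability at least $1-\delta$, these $T+1$ variables are all at most $L+u$. On that event, \eqref{eq:pathwise} yields
\[
\Regret(T)\le\dc+\Big(3L+2u+\frac14\Big)B\le\dc+3(L+u)B.
\]
The claim follows from $B^2\le(\alpha^2T+\Lambda)\,\dc/L$.
\end{proof}

\subsection{General Prior Distribution}

\citet[Appendix~B]{li2025variance} extend their theorem to possibly infinite classes. There, $\log|\cF|$ is replaced by a bound, over fixed variance sequences, on $-\EE\log W_t$, where
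\[
W_t=\EE_{f\sim p_0}\,e^{V_t(f)-V_t(f_*)}.
\]
This statement is itself about an integral over the prior, and we prove it by a change of measure. We use the cancellation of \citet{li2026high}, which is of the kind that underlies single-draw PAC-Bayes bounds \citep[Theorem~1]{rivasplata2020pac}. Multiplying by $W_t$ before taking expectations removes the ratio that \citet{li2026high} have to estimate.

\begin{theorem}\label{thm:general}
Let Assumption~\ref{ass:noise} hold with a fixed sequence $\sigma_1,\dots,\sigma_T$, and let $p_0$ be any prior for which the posteriors are defined. Let $Z\ge1$, run \FGTSVA{} with $c=2\sqrt{Z/\dc}$, and suppose that $-\EE\log W_t\le Z$ for all $t\in[T]$. Then
\[
\EE[\Regret(T)]\le\frac94\sqrt{(\alpha^2T+\Lambda)\,Z\,\dc}+\dc.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:identity}, the density of $p_t$ with respect to $p_0$ is $e^{N_t(f)-Y_t(f)}/W_t$. Conditioning on $\cH_t$ gives
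\[
\EE\big[W_te^{Y_t(f_t)}\big]=\EE\,\EE_{f\sim p_0}e^{N_t(f)}\le1,
\]
where the inequality follows from Tonelli's theorem and the first claim of Lemma~\ref{lem:noise}. Since $\log v\le v-1$,
\[
Y_t(f_t)\le\big(W_te^{Y_t(f_t)}-1\big)-\log W_t,
\]
and so $\EE Y_t(f_t)\le Z$. Now apply Lemma~\ref{lem:reduction} with $L=Z$. Both $\lambda_t$ and $B$ are deterministic, so
\[
\EE[\Regret(T)]\le\dc+\Big(2Z+\frac14\Big)B\le\dc+\frac94\sqrt{Z\,\dc\,\Lambda_T},
\]
where the last inequality uses $Z\ge1$. The bound $\Lambda_T\le\alpha^2T+\Lambda$ completes the proof.
\end{proof}

\end{document}
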